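# CONSISTENCY OF BAYESIAN WASSERSTEIN BARYCENTERS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the consistency theorem of Backhoff-Veraguas, Fontbona, Rios and Tobar for the Wasserstein barycenter of a posterior law on models. A first-moment computation shows that the posterior cannot asymptotically underestimate the mean of a non-negative function, and an explicit coupling turns this into Wasserstein convergence. Neither Schwartz's theorem nor any test, concentration inequality or description of the Wasserstein topology is used. The argument works on every Polish space, and needs only uniform integrability in place of exponential moments.

**Keywords:** Bayesian learning, posterior consistency, Kullback-Leibler support, Wasserstein distance, Wasserstein barycenter.

## 1. Introduction

Let $x_1,x_2,\dots$ be independent observations from a law $m_0$ on a metric space $X$. Let $\Pi$ be a prior on a set $\mathcal M$ of candidate laws, and $\Pi_n$ the posterior after $n$ observations. Backhoff-Veraguas, Fontbona, Rios and Tobar [1] proposed to estimate $m_0$ by a $p$-Wasserstein barycenter $\hat m_p^n$ of $\Pi_n$. Their main result on this estimator, [1, Theorem 3.11], gives conditions under which the posterior concentrates at $m_0$ in the Wasserstein sense and

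$$W_p(\hat m_p^n,m_0)\to0\quad\text{a.s.}$$

This note is devoted to a simpler proof of that theorem.

The proof in [1] applies Schwartz's theorem ([8], [6, Theorem 6.17]) to tests attached to a subbase of the Wasserstein topology, and bounds their errors by Bernstein's inequality. On the real line, Chae, De Blasi and Walker [2, Theorem 2.2] obtain posterior consistency in probability under moments of order $p+\delta$, through a more involved construction of tests. See also [7] for recent work on Wasserstein consistency and contraction rates.

The shortest route we know of in the literature is to quote posterior consistency for the weak topology, and upgrade it by the characterization of $W_p$-convergence through weak convergence and moments [9, Theorem 6.9]; cf. [1, Lemma 3.14] and [2, Theorem 2.1]. The work then lies in the two quoted theorems. Besides a lower bound on the marginal likelihood, the first is usually proved with tests and Hoeffding's inequality, or with Hellinger separation followed by a martingale or tensorization argument ([10], [3, Section 3]). Our proof uses neither theorem.

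The first step, Proposition 3.4, says that the posterior discards the models which underestimate the mean of a given function $f\ge0$. To prove it we multiply the likelihood by $\prod_i(1+tf(x_i))$ and take one expectation. Since each factor is affine in $f$, no boundedness or moment condition arises.

The second step, Proposition 3.5, shows that this one-sided information suffices. If a model does not underestimate any of finitely many small sets carrying most of $m_0$, then most of its mass can be matched with that of $m_0$ inside those sets.

The devices involved have earlier sources. The lower bound on the marginal likelihood is the classical one behind [8]. Reweighting the likelihood by a product $\prod_i\alpha(x_i)$ appears in [2, Section 5.1], where $\alpha(x)=x^{-2}$ serves to control second moments of gamma mixtures; this is the closest precedent for Proposition 3.4. Affine factors are familiar from testing by betting [11]. Matching mass cell by cell is standard in the study of empirical measures [4, 5], and the remainders are coupled as in [9, Theorem 6.15]. The final passage from posterior to barycenter is the idea of [1, Proposition 3.12]. What we add is the observation that the affine weight and a single partition prove the whole theorem. All these steps are proved below.

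Let us fix the notation. Throughout, $(X,d)$ is a complete separable metric space and $p\ge1$, which covers [1, Assumption 3.1]. Models have densities with respect to a $\sigma$-finite measure $\lambda$, and one symbol stands for both a model and its density. As usual, $(m,x)\mapsto m(x)$ is taken jointly measurable. We write $u_+=\max(u,0)$ and $\nu(\cdot\,|A)=\nu(\cdot\cap A)/\nu(A)$.

## 2. The posterior on models and its barycenter

**2.1. The posterior.** Fix a prior $\Pi$ on $\mathcal M$ and a true model $m_0\in\mathcal M$. Expectations $\mathbb E$ and the abbreviation "a.s." refer to the law $m_0^{(\infty)}$ of the i.i.d. sequence $(x_i)$. Bayes' formula reads

$$\Pi_n(dm)=\frac1{Z_n}\prod_{i=1}^n\frac{m(x_i)}{m_0(x_i)}\,\Pi(dm),\qquad Z_n:=\int\prod_{i=1}^n\frac{m(x_i)}{m_0(x_i)}\,\Pi(dm).\tag{2.1}$$

We keep the standing assumption of [1, Section 3.3], in which $D_{KL}(m_0\|m)=\int\log\frac{m_0}{m}\,dm_0$.

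**Assumption 2.1.** The true model lies in the Kullback-Leibler support of the prior: $\Pi(m:D_{KL}(m_0\|m)<\eta)>0$ for every $\eta>0$.

Almost surely $Z_n$ is finite, since $\mathbb EZ_n\le1$, and positive, by (3.2) below.

**2.2. Wasserstein distance and the estimator.** For laws $\mu,\nu$ on $X$, the quantity $W_p(\mu,\nu)^p$ is the infimum of $\int d(x,y)^p\,\gamma(dx,dy)$ over their couplings $\gamma$. The only property of $W_p$ we take for granted is the triangle inequality. The same definition applies to laws on models, and gives

$$W_p(\Pi_n,\delta_\nu)^p=\int W_p(m,\nu)^p\,\Pi_n(dm).$$

**Definition 2.2.** A *Bayesian Wasserstein barycenter* $\hat m_p^n$ is a minimizer of $\nu\mapsto W_p(\Pi_n,\delta_\nu)$ over $\nu\in\mathcal M$.

Statements about $\hat m_p^n$ apply to every choice of minimizers, whenever they exist.

## 3. Statistical consistency

**Definition 3.1.** The prior is *$p$-Wasserstein strongly consistent at $m_0$* if $\Pi_n(O^c)\to0$ a.s. for every $W_p$-open set $O$ containing $m_0$.

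The result is the following.

**Theorem 3.2.** *Let Assumption 2.1 hold. Suppose that for some $x_0\in X$ and some set $S$ with $\Pi(S)=1$, writing $r(x):=d(x,x_0)^p$, we have*

$$\tau(L):=\sup_{m\in S}\int(r-L)_+\,dm\longrightarrow0\quad\text{as }L\to\infty.\tag{UI}$$

*Then $\Pi$ is $p$-Wasserstein strongly consistent at $m_0$, and almost surely*

$$W_p(\Pi_n,\delta_{m_0})\to0\qquad\text{and}\qquad W_p(\hat m_p^n,m_0)\to0.$$

**Remark 3.3.** This contains [1, Theorem 3.11], which draws the same three conclusions from the conditions

(a) $\operatorname{supp}(\Pi)$ is $W_p$-bounded;

(b) $C:=\sup_{m\in\operatorname{supp}(\Pi)}\int e^{\lambda_0r}\,dm<\infty$ for some $\lambda_0>0$ and $x_0\in X$.

Indeed, $u_+\le e^{\lambda_0u}/\lambda_0$, so (b) gives $\tau(L)\le Ce^{-\lambda_0L}/\lambda_0$ for $S=\operatorname{supp}(\Pi)$. Condition (a) is not needed. Appendix A shows that (a) alone would not suffice.

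The theorem will follow from two propositions. The first holds all the probability in the argument.

**Proposition 3.4.** *Let Assumption 2.1 hold, let $f:X\to[0,\infty)$ be measurable, and let $0\le b<\int f\,dm_0\le\infty$. Then $U:=\{m:\int f\,dm\le b\}$ satisfies $\Pi_n(U)\to0$ a.s.*

**Proof.** Since $t^{-1}\log(1+tf)\to f$ as $t\downarrow0$, Fatou's lemma gives $t,\eta>0$ with $\int\log(1+tf)\,dm_0>tb+2\eta$. As $1+tb\le e^{tb}$, the weight $\alpha:=e^{-tb-\eta}(1+tf)$ satisfies

$$\int\alpha\,dm\le e^{-\eta}\ \text{ for }m\in U,\qquad\int\log\alpha\,dm_0>\eta.\tag{3.1}$$

Put $Y_n:=Z_n\prod_{i\le n}\alpha(x_i)$. By (2.1), Tonelli's theorem and independence,

$$\mathbb E\big[Y_n\,\Pi_n(U)\big]=\int_U\Big(\int_{\{m_0>0\}}\alpha\,dm\Big)^n\Pi(dm)\le e^{-n\eta}.$$

Hence $\sum_nY_n\Pi_n(U)<\infty$ a.s., and it suffices to show that $Y_n\to\infty$ a.s.

Let $B:=\{m:D_{KL}(m_0\|m)<\eta\}$, so that $\Pi(B)>0$, and let

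$$h(x):=\int\log\frac{m(x)}{m_0(x)}\,\Pi(dm|B).$$

Since $(\log u)_+\le u$, we have $\int|\log\frac m{m_0}|\,dm_0\le2+\eta$ for $m\in B$. Thus Fubini's theorem applies, and gives $h\in L^1(m_0)$ with $\int h\,dm_0\ge-\eta$. Restricting the integral defining $Z_n$ to $B$ and using Jensen's inequality, we get

$$Z_n\ge\Pi(B)\exp\sum_{i\le n}h(x_i).\tag{3.2}$$

So $Y_n\ge\Pi(B)\exp\sum_{i\le n}(h+\log\alpha)(x_i)$. By (3.1) the summands have mean in $(0,\infty]$, and the strong law of large numbers yields $Y_n\to\infty$ a.s. $\square$

The second proposition is deterministic.

**Proposition 3.5.** *Let $0<\varepsilon<1$, and let $A_1,\dots,A_N$ be disjoint Borel sets of diameter at most $\varepsilon$, with $m_0(A_j)>0$ and $\sum_jm_0(A_j)\ge1-\varepsilon$. If $m(A_j)\ge(1-\varepsilon)m_0(A_j)$ for all $j$, then for every $L\ge0$*

$$W_p(m,m_0)^p\le\varepsilon^p+2^{p+1}\varepsilon L+2^{p-1}\int(r-L)_+\,d(m+m_0).$$

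**Proof.** The measure

$$\gamma:=(1-\varepsilon)\sum_jm_0(A_j)\;m(\cdot\,|A_j)\otimes m_0(\cdot\,|A_j)$$

is carried by $\{d(x,y)\le\varepsilon\}$, and its marginals are dominated by $m$ and $m_0$ respectively. Subtracting them leaves remainders $\mu\le m$ and $\nu\le m_0$ of the same mass $s\in[\varepsilon,2\varepsilon]$. Then $\gamma+s^{-1}\mu\otimes\nu$ is a coupling of $m$ and $m_0$. Since $d(x,y)^p\le2^{p-1}(r(x)+r(y))$, its cost is at most $\varepsilon^p+2^{p-1}\int r\,d(\mu+\nu)$. Now use $r\le L+(r-L)_+$. $\square$

We can now prove the theorem.

**Proof of Theorem 3.2.** Fix $L\ge0$ with $\tau(L)<\infty$, and fix $0<\varepsilon<1$.

First, $\int(r-L)_+\,dm_0\le\tau(L)$. Otherwise Proposition 3.4, with $f=(r-L)_+$ and $b=\tau(L)$, would give $\Pi_n(S)\to0$, whereas $\Pi_n(S)=1$. In particular, the product coupling shows that $W_p(m,m_0)^p\le2^p(L+\tau(L))$ for all $m\in S$.

By separability, $X$ has a countable Borel partition into sets of diameter at most $\varepsilon$. Select finitely many of them, $A_1,\dots,A_N$, as in Proposition 3.5, and let

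$$G:=\{m:\ m(A_j)>(1-\varepsilon)m_0(A_j)\text{ for }j=1,\dots,N\}.$$

Proposition 3.4, applied to each $f=\mathbf 1_{A_j}$, gives $\Pi_n(G^c)\to0$ a.s. Using Proposition 3.5 on $S\cap G$ and the preceding uniform bound on $S\setminus G$, we obtain

$$\limsup_{n\to\infty}\int W_p(m,m_0)^p\,\Pi_n(dm)\le\varepsilon^p+2^{p+1}\varepsilon L+2^p\tau(L)\quad\text{a.s.}$$

Letting $\varepsilon\to0$ and then $L\to\infty$ along sequences proves that $W_p(\Pi_n,\delta_{m_0})\to0$ a.s.

Strong consistency follows from Markov's inequality, as every open set containing $m_0$ contains a ball around it. Finally, take $L^p(\Pi_n)$-norms in $W_p(\hat m_p^n,m_0)\le W_p(\hat m_p^n,m)+W_p(m,m_0)$. Since $m_0\in\mathcal M$ competes in Definition 2.2,

$$W_p(\hat m_p^n,m_0)\le W_p(\Pi_n,\delta_{\hat m_p^n})+W_p(\Pi_n,\delta_{m_0})\le2\,W_p(\Pi_n,\delta_{m_0}),\tag{3.3}$$

and the right-hand side tends to zero a.s. $\square$

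## APPENDIX A. BOUNDED SUPPORT DOES NOT SUFFICE

The following example is not used above. It shows that all three conclusions of Theorem 3.2 can fail if (UI) is replaced by Condition (a). It adapts the example following [2, Theorem 2.2], where the prior depends on $n$, to a fixed prior.

Let $X=\mathbb R$ and $m_0=\delta_0$. For $j\ge1$ put

$$n_j:=(j!)^2,\qquad\varepsilon_j:=1-e^{-1/n_j},\qquad z_j:=\varepsilon_j^{-1/p},\qquad m_j:=(1-\varepsilon_j)\delta_0+\varepsilon_j\delta_{z_j}.$$

Let $\lambda$ be counting measure on $\{0,z_1,z_2,\dots\}$ and $\mathcal M=\{m_0,m_1,\dots\}$. Let $\Pi$ give no mass to $m_0$, and mass proportional to $1/j!$ to $m_j$. Barycenters exist, because $\mathcal M$ is weakly compact and the function minimized in Definition 2.2 is weakly lower semicontinuous.

We have $D_{KL}(m_0\|m_j)=1/n_j$ and $W_p(m_j,m_0)=1$. So Assumption 2.1 and (a) hold, yet every $\Pi_n$ is carried by models at distance $1$ from $m_0$. The first two conclusions therefore fail.

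Almost surely all observations equal $0$, so $\Pi_n(\{m_i\})$ is proportional to $e^{-n/n_i}/i!$. At $n=n_j$ the $j$-th weight is $e^{-1}/j!$, while the others sum to at most $2e^{-j^2}+2/(j+1)!=o(1/j!)$. As $\mathcal M$ is bounded, $W_p(\Pi_{n_j},\delta_{m_j})\to0$. Inequality (3.3), with $m_j$ in place of $m_0$, gives $W_p(\hat m_p^{n_j},m_j)\to0$. Hence $W_p(\hat m_p^{n_j},m_0)\to1$, and the third conclusion fails as well.
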